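\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Rsp}{\mathcal{R}_{sp}}
\newcommand{\Rsd}{\mathcal{R}_{sd}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\hi}[1]{\overline{#1}}
\begin{document}

\title{Anonymity and strategy-proofness on rich domains of single-peaked and single-dipped preferences with indifferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A facility is to be located on a line. Some agents have single-peaked preferences, the others have single-dipped preferences, and these types are public. \citet{gallo} characterized the strategy-proof and type-anonymous rules with closed range on the domain of all strict preferences of the two types, and left the case of indifferences open. We characterize these rules, with no assumption on the range, on every rich domain of single-peaked and single-dipped weak orders. The strict, the weak, the continuous and the Euclidean domains are all rich. A rule first takes a median of the agents' best sets in its range and some fixed locations. If the median is a pair of contiguous alternatives, the rule applies quotas that depend on the reports of the indifferent agents and obey three explicit conditions. We also characterize all strategy-proof rules on rich domains. Finally, suppose that both types are present, every alternative is a possible peak and dip, the set of alternatives is closed, and preferences are continuous. We then determine exactly the domains of single-plateaued and single-basined preferences on which the characterization holds.
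\end{abstract}

\textit{JEL-Numbers:} D70, D71, D79.

\section*{Introduction}

Where should a town build a station that commuters want nearby and light sleepers want far away? We look for procedures under which lying never pays (\emph{strategy-proofness}) and citizens of the same type are treated alike (\emph{type-anonymity}).

With unrestricted preferences, a strategy-proof rule with three or more outcomes is dictatorial \citep{gibbard,satterthwaite}. Location problems offer two classical ways out. For single-peaked preferences there are the median rules of \citet{moulin80}. Their theory was extended to arbitrary ranges by \citet{bj}, to plateaus by \citet{berga}, and to Euclidean preferences by \citet{masso}. For single-dipped preferences, a strategy-proof rule has at most two outcomes \citep{bbma,manjunath}.

Societies containing both types have been studied under several informational assumptions. In \citet{av}, locations are public and types are private. \citet{fs} study approximation with Euclidean preferences of both types, and characterize strategy-proofness when all agents are single-dipped. The closest works to ours take types to be public and everything else to be private. In that model, \citet{agv} show that a strategy-proof rule works in two steps: the single-peaked agents preselect one alternative or two contiguous ones, and a binary vote settles the rest. \citet{gallo} adds type-anonymity and finds that the first step is a median and the second a double-quota majority method.

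Both papers assume that preferences are strict, that all strict preferences of the right type are admissible, and that the range is closed. Strictness is a serious restriction. On an interval, it excludes every continuous preference with an interior peak or dip, and so it excludes the usual distance-based model. \citet{gallo} closes by asking whether the two-step procedure survives indifferences.

We answer this question and relax all three assumptions together. Theorem~\ref{t1} characterizes the strategy-proof and type-anonymous rules on every \emph{rich} domain of single-peaked and single-dipped weak orders, for any set of alternatives on the line and any range. Richness requires that every alternative can be a peak and a dip, that every triple can be strictly ranked in all ways compatible with the agent's type, and a limit version of the latter condition that is automatic for finite sets. The two steps survive, but both change. An agent's entry in the median may now be a pair, so single-dipped agents can have a say at every gap of the range. The quotas may also depend on what the indifferent agents report, and we determine exactly how. The theorem contains the characterization of \citet{gallo}. It also covers the Euclidean domain, which on an interval neither contains nor is contained in the strict domain.

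Theorem~\ref{t2} drops anonymity and extends the result of \citet{agv} to the same domains. Theorem~\ref{t3} concerns domains of single-plateaued and single-basined preferences in which both types are present and every alternative can be a peak and a dip. There, our description fails as soon as one plateau or basin has three points or one ranking of a triple is missing. With a closed set of alternatives and continuous preferences, these are the only obstacles.

The proofs are self-contained. They use option sets in the manner of \citet{bp} and \citet{bj}. Our main device is to study the lowest and the highest outcome that the single-dipped agents can obtain. Each is a strategy-proof rule for the single-peaked agents, and comparing the two yields the two-step structure.

Section~\ref{s1} sets up the model and Section~\ref{s2} reviews earlier results. Section~\ref{s3} states the main theorem. Section~\ref{s4} proves the characterization without anonymity, from which Section~\ref{s5} derives the main theorem. Section~\ref{s6} studies its limits, and Section~\ref{s7} concludes.

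\section{The basic model and definitions}\label{s1}

The set of alternatives $X\subseteq\mathbb{R}$ is nonempty. The finite set of agents $N$ is split into $A$ and $D$, of sizes $a\ge0$ and $d\ge 0$. A preference $R_i$ is a complete and transitive relation on $X$, with strict part $P_i$. We say that $R_i$ \emph{ranks} $uvw$ if $u\,P_i\,v\,P_i\,w$. A unique best alternative in $X$ is a \emph{peak}, and a unique worst one is a \emph{dip}.

We call $R_i$ \textbf{single-peaked} if
\begin{equation}\label{sp}
y\,P_i\,x\ \text{ or }\ y\,P_i\,z\qquad\text{for all }x<y<z\text{ in }X,
\end{equation}
and \textbf{single-dipped} if its reverse is single-peaked. This covers the usual notions, with arbitrary indifferences across the peak or dip. It also allows two adjacent best or worst alternatives, as arise when a preference is restricted to a subset. We use without comment the following consequences of \eqref{sp} for $x<y<z$, and their reversed forms for single-dipped preferences:
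\[
[\,x\,R_i\,y\text{ or }x\,R_i\,z\,]\Rightarrow y\,P_i\,z,\qquad
[\,z\,R_i\,y\text{ or }z\,R_i\,x\,]\Rightarrow y\,P_i\,x .
\]

Agents of $A$ report preferences from a set $\Rsp$, and agents of $D$ from a set $\Rsd$. The domain is $\R=\Rsp^A\times\Rsd^D$, and $R_S$, $R_{-S}$ denote subprofiles of $R\in\R$.

\begin{definition}\label{rich}
The domain is \emph{rich} if all preferences in $\Rsp$ are single-peaked, all preferences in $\Rsd$ are single-dipped, and the following hold.
\begin{itemize}
\item[(R1)] Every alternative is the peak of a preference in $\Rsp$ and the dip of a preference in $\Rsd$.
\item[(R2)] For all $x<y<z$, the rankings $yxz$ and $yzx$ occur in $\Rsp$, and the rankings $xzy$ and $zxy$ occur in $\Rsd$.
\item[(R3)] For all $y<z$ in $X$ and every nonempty $L\subseteq X\cap(-\infty,y)$, some $R_i\in\Rsp$ has $y\,P_i\,x$ for all $x\in L$ and $x\,P_i\,z$ for some $x\in L$. The same holds with left and right exchanged.
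\end{itemize}
\end{definition}

\begin{example}\label{domains}
The following domains are rich for every $X$.
\begin{itemize}
\item \emph{The strict domain} of \citet{agv} and \citet{gallo} consists of all antisymmetric single-peaked preferences with a peak and all antisymmetric single-dipped preferences with a dip. For (R2) and (R3), put the peak or dip at $y$ and rank one side of $y$ entirely above the other.
\item \emph{The Euclidean domain} is given by the utilities $-|w-t|$ for $A$ and $|w-t|$ for $D$, with the location $t$ in the convex hull of $X$. For (R3), let $s=\sup L$ and take $(s+y)/2<t<(s+z)/2$. The case $L=\{x\}$ gives the ranking $yxz$. For the ranking $xzy$ in $\Rsd$, take $(x+z)/2<t<(y+z)/2$. The other cases are mirror images.
\item Any domain of single-peaked and single-dipped preferences that contains a rich one is rich. Examples are the domain of all such preferences and the domain of all continuous ones.
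\end{itemize}
\end{example}

A \textbf{rule} is a map $f:\R\to X$, and $\Omega_f$ is its range. We consider three properties.

\textbf{Strategy-Proofness:} $f(R)\,R_i\,f(R_i',R_{-i})$ for all $R$, $i$ and admissible $R'_i$.

\textbf{Group Strategy-Proofness:} There are no $R$, nonempty $S\subseteq N$ and admissible $R'_S$ such that $f(R'_S,R_{-S})\,P_i\,f(R)$ for all $i\in S$.

\textbf{Type-Anonymity:} Permuting the reports within $A$ and within $D$ leaves the outcome unchanged.

\section{Preliminaries}\label{s2}

We recall the results that we extend and the notions that we borrow from them. None of these results is assumed in our proofs.

\subsection{Societies with one type of agent}

\citet{moulin80} showed that the anonymous and strategy-proof rules based on the peaks of $a$ single-peaked agents take the median of the peaks and $a+1$ constants. Without anonymity, he obtained a min-max formula with one constant for each coalition.

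With single-dipped agents only, the problem reduces to a choice between two alternatives $x<y$. Call $g:\R\to\{x,y\}$ \textbf{monotone} if
\[
g(R)=x\ \text{ and }\ [\,y\,P_i\,x\text{ or }x\,P'_i\,y\,]\quad\Longrightarrow\quad g(R'_i,R_{-i})=x.
\]
This is the one-agent form of the condition that characterizes strategy-proof rules with two outcomes in \citet{bbmb} and \citet{basile}. For strict preferences, the anonymous monotone rules are quota methods \citep{moulin83}. Anonymous binary rules with indifferences are described by \citet{lahiri} and \citet{basile}.

\subsection{Societies with both types}

Let $\Omega\subseteq X$ be nonempty. Two alternatives $x<y$ of $\Omega$ form a \emph{contiguous pair} $\pair{x}{y}$ if no element of $\Omega$ lies strictly between them. Let $C(\Omega)$ be the set of these pairs and let $\Omega^*=\Omega\cup C(\Omega)$. We view each $\theta\in\Omega^*$ as a set of one or two alternatives, with smallest element $\lo\theta$ and largest element $\hi\theta$. Ordering by midpoints gives the linear order $\le^*$ of \citet{agv}, in which $x<^*\pair xy<^*y$. We extend it to $\Omega^*\cup\{-\infty,+\infty\}$ in the obvious way.

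On the strict domain, and for closed $\Omega_f$, Theorem~1 of \citet{gallo} describes the strategy-proof and type-anonymous rules as follows. One takes the $\le^*$-median of $a+1$ fixed elements of $\Omega_f^*$ and the best alternatives in $\Omega_f$ of the agents of $A$. If the median is a pair, its left alternative wins when its numbers of supporters in $A$ and in $D$ both reach one of a fixed list of double-quotas $(q^A,q^D)$.

\section{Strategy-proof and type-anonymous rules}\label{s3}

\subsection{First step}

With indifferences, an agent may have two best alternatives in the range. We let her enter the median with that pair.

\begin{example}\label{e1}
Take the Euclidean domain on $X=[0,6]$, with $a=3$, $\Omega=\{0,2,4,6\}$ and fixed locations $6,6,0,0$. If the agents of $A$ are located at $0,3,6$, their best sets in $\Omega$ are $0$, $\pair24$ and $6$, and the median is $\pair24$. If they are located at $0,1,6$, the median is $\pair02$. A second step is needed in both cases, although no fixed location is a pair.
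\end{example}

For $R_i\in\Rsp$, let $p(R_i)$ be the set of $R_i$-best elements of $\Omega$. Call a nonempty $\Omega\subseteq X$ \emph{admissible} if $A=\emptyset$ or $p(R_i)\in\Omega^*$ for every $R_i\in\Rsp$. For single-peaked preferences, $p(R_i)\in\Omega^*$ only says that a best element exists, since by \eqref{sp} any two best elements are contiguous.

\begin{definition}\label{median}
Let $\Omega$ be admissible. Let $\gamma_0\ge^*\dots\ge^*\gamma_a$ be \emph{fixed locations} in $\Omega^*\cup\{\pm\infty\}$, with $\gamma_0\neq-\infty$ and $\gamma_a\ne+\infty$. The associated \emph{mixed median function} is
\[
m(R_A)=\operatorname{median}\big((p(R_i))_{i\in A},\gamma_0,\dots,\gamma_a\big)\in\Omega^*.
\]
\end{definition}

\subsection{Second step}

It is no longer enough to count the supporters of the left alternative.

\begin{example}[Continuation of Example~\ref{e1}]
Let $d=3$. At the pair $\pair24$, choose $2$ if more agents of $D$ prefer $2$ than prefer $4$, and choose $4$ otherwise. The dips $(3,3,5)$ yield $2$, while the dips $(1,3,5)$ yield $4$. In both cases exactly one agent of $D$ prefers $2$. The quota that $2$ needs is $2,2,1,1$ when $0,1,2,3$ agents of $D$ are indifferent.
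\end{example}

Fix $c=\pair xy$. A \emph{tie list} $\tau=(\tau^A,\tau^D)$ consists of a multiset of at most $a$ preferences from $\Rsp$ and a multiset of at most $d$ preferences from $\Rsd$, all indifferent between $x$ and $y$. At a profile $R$, let $k(R)$ and $\ell(R)$ be the numbers of agents of $A$ and of $D$ who strictly prefer $x$ to $y$. Let $\tau(R)$ be the tie list formed by the reports of the indifferent agents.

\begin{definition}\label{quota}
A \emph{quota function} for $c$ assigns an integer $q(k,\tau)\in\{0,\dots,d-|\tau^D|+1\}$ to each tie list $\tau$ and each $k\in\{0,\dots,a-|\tau^A|\}$. Whenever the terms are defined, it satisfies:
\begin{itemize}
\item[(Q1)] $q(k+1,\tau)\le q(k,\tau)$;
\item[(Q2)] $q(k+1,\tau)\le q(k,\tau')\le q(k,\tau)$ if $\tau'$ arises by adding one preference to $\tau^A$;
\item[(Q3)] $q(k,\tau)-1\le q(k,\tau')\le q(k,\tau)$ if $\tau'$ arises by adding one preference to $\tau^D$.
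\end{itemize}
The associated \emph{double-quota method with ties} selects $x$ if $\ell(R)\ge q(k(R),\tau(R))$, and $y$ otherwise.
\end{definition}

\subsection{The characterization}

\begin{theorem}\label{t1}
Let the domain be rich. For a rule $f$, the following are equivalent:
\begin{itemize}
\item[(i)] $f$ is strategy-proof and type-anonymous.
\item[(ii)] $f$ is group strategy-proof and type-anonymous.
\item[(iii)] There are an admissible set $\Omega$, a mixed median function $m$, and a double-quota method with ties $g_c$ for each $c\in C(\Omega)$, such that for all $R\in\R$,
\begin{equation}\label{two}
f(R)=\begin{cases} m(R_A)&\text{if } m(R_A)\in\Omega,\\ g_{m(R_A)}(R)&\text{if } m(R_A)\in C(\Omega).\end{cases}
\end{equation}
\end{itemize}
In (iii) one can take $\Omega=\Omega_f$.
\end{theorem}

The proof is completed in Section~\ref{s5}, where we also give a normal form in which the fixed locations are unique.

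On the strict domain all tie lists are empty and every $p(R_i)$ is a single alternative. A pair $c$ can then be the median only if it is a fixed location. In the normal form, the minimal vectors $(k,q_c(k,\emptyset))$ with $\gamma_k=c$ are the double-quotas of \citet{gallo}, where $q_c$ is the quota function of $g_c$. For Euclidean preferences the theorem reads as follows.

\begin{corollary}
Take the Euclidean domain on a closed interval $X$, with $a\geq1$. The strategy-proof and type-anonymous rules are exactly the rules in Theorem~\ref{t1}(iii) with $\Omega$ a nonempty closed subset of $X$. Here $p(R_i)$ is the set of points of $\Omega$ nearest to agent $i$. A tie list for $\pair xy$ is just the pair of numbers of agents of $A$ and of $D$ located at $(x+y)/2$.
\end{corollary}

\begin{proof}
Every point of $X$ has a nearest point in a nonempty $\Omega\subseteq X$ if and only if $\Omega$ is closed. An agent is indifferent between $x$ and $y$ if and only if she is located at their midpoint.
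\end{proof}

\section{A characterization without anonymity}\label{s4}

Throughout this section the domain is rich. In the first two subsections, $f$ is strategy-proof and $\Omega=\Omega_f$. If $A=\emptyset$, there is a single, empty, subprofile $R_A$, and statements about agents of $A$ are vacuous.

\subsection{First step}

Following \citet{moulin80}, we give each coalition its own fixed location.

\begin{definition}\label{gen}
Let $\Omega$ be admissible. For each $S\subseteq A$ let $\gamma_S\in\Omega^*\cup\{\pm\infty\}$, where $\gamma_T\le^*\gamma_S$ for $S\subseteq T$, $\gamma_\emptyset\neq-\infty$ and $\gamma_A\ne+\infty$. The associated \emph{generalized mixed median function} is
\begin{equation}\label{minmax}
m(R_A)=\min_{S\subseteq A}\ \max\big(\{\gamma_S\}\cup\{p(R_i):i\in S\}\big)\in\Omega^*,
\end{equation}
with minimum and maximum taken in $\le^*$.
\end{definition}

We will show that $f(R)\in m(R_A)$ for some such $m$. The \emph{option set} of a coalition is the set of outcomes it can produce when the other reports are fixed. The first lemma is standard. It applies to any strategy-proof rule, including rules for a part of the society.

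\begin{lemma}\label{clone}
If all members of a nonempty coalition within $A$ or within $D$ report the same preference, then the outcome is a best element of their option set for that preference.
\end{lemma}

\begin{proof}
Start from reports that produce any given option, and switch the members to the common preference one at a time. By strategy-proofness, each switch weakly improves the outcome for that preference.
\end{proof}

\begin{lemma}\label{hole}
Suppose that every preference in $\Rsp$ has a best element in $Y\subseteq X$, and that $z\in X\setminus Y$ lies between two elements of $Y$. Then $x<z<y$ for some $\pair xy\in C(Y)$.
\end{lemma}

\begin{proof}
Let $L$ and $U$ be the parts of $Y$ to the left and to the right of $z$. A preference with peak $z$ is strictly increasing on $L$ and strictly decreasing on $U$. Hence $\max L$ or $\min U$ exists. By symmetry, assume that $y=\min U$ exists. By (R3), some preference in $\Rsp$ puts $z$ strictly above all of $L$, and some element of $L$ strictly above $y$. It too is strictly increasing on $L$ and strictly decreasing on $U$. Its best element in $Y$ must therefore be a maximum of $L$.
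\end{proof}

Let $\omega(R_A)=\{f(R_A,R_D):R_D\in\Rsd^D\}$. The next lemma is the two-outcome theorem of \citet{bbma} and \citet{manjunath}; see \citet{fs} for the Euclidean case. We give a proof that needs only (R1) and (R2).

\begin{lemma}\label{size}
For every $R_A$, the set $\omega(R_A)$ has at most two elements.
\end{lemma}

\begin{proof}
Suppose that $Y=\omega(R_A)$ has at least three elements. By Lemma~\ref{clone}, every preference in $\Rsd$ has a best element in $Y$, which must be $\min Y$ or $\max Y$. So one extreme exists, and a preference with its dip there shows that the other exists too. Write $x=\min Y$ and $y=\max Y$, and let $z=f(R_A,R_D)$ lie strictly between them. Let $\lambda\in\Rsd$ have dip $y$ and let $\rho\in\Rsd$ have dip $x$.

Each $R_j$, $j\in D$, strictly prefers to $z$ either all alternatives to its left or all alternatives to its right. Let $S$ be the set of agents of the first kind, and let $T=D\setminus S$. Suppose the outcome is $z$ and some $j\in S$ switches to $\lambda$. The new outcome $w$ satisfies $w\ge z$ by strategy-proofness at $R_j$, and $w\le z$ by strategy-proofness at $\lambda$. Likewise, the outcome stays at $z$ when a member of $T$ switches to $\rho$. Write $F(\cdot,\cdot)$ for the outcome as a function of a common report of $S$ and a common report of $T$. We have shown that $F(\lambda,\rho)=z$. Lemma~\ref{clone} gives $F(\lambda,\lambda)=x$ and $F(\rho,\rho)=y$, so $S$ and $T$ are nonempty.

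By (R2), take $\lambda'\in\Rsd$ ranking $xyz$ and $\rho'\in\Rsd$ ranking $yxz$. When $T$ reports $\rho$, the option set of $S$ has minimum $z$, by Lemma~\ref{clone}, and maximum $y$. Its unique $\lambda'$-best element is $y$, so $F(\lambda',\rho)=y$. Since $y$ is the unique $\rho'$-best element of $Y$, Lemma~\ref{clone} applied to $T$ gives $F(\lambda',\rho')=y$. The mirror argument gives $F(\lambda,\rho')=x$ and then $F(\lambda',\rho')=x$, a contradiction.
\end{proof}

Define
\[
\lo f(R_A)=\min\omega(R_A),\qquad \hi f(R_A)=\max\omega(R_A).
\]
We call $\lo f$, $\hi f$ and the maps $f(\cdot,R_D)$ the \emph{sections} of $f$. Every section $\phi$ satisfies $\lo f\le\phi\le\hi f$ and is a strategy-proof rule for $A$. To see the latter for $\lo f$, take two subprofiles $R_A,R'_A$. Let all agents of $D$ report one preference with dip $\max(\omega(R_A)\cup\omega(R'_A))$. By Lemma~\ref{clone}, $f$ then agrees with $\lo f$ at both subprofiles, so a manipulation of $\lo f$ would be a manipulation of $f$. The case of $\hi f$ is symmetric.

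By Lemma~\ref{size}, $\Omega$ is the union of the ranges of $\lo f$ and $\hi f$. If $A\ne\emptyset$, Lemma~\ref{clone} shows that every preference in $\Rsp$ has a best element in each of these ranges. Hence \emph{$\Omega$ is admissible}.

A subset $Y$ of $Z\subseteq\mathbb{R}$ is an \emph{interval of $Z$} if it contains every element of $Z$ that lies between two of its elements. A \emph{cut} is a partition $(L,U)$ of $\Omega$ into two nonempty sets, with $L$ entirely to the left of $U$.

\begin{lemma}\label{cross}
Let $\phi$ be a section and let $i\in A$.
\begin{itemize}
\item[(a)] Every option set of $i$ under $\phi$ is an interval of $\Omega$.
\item[(b)] Let $(L,U)$ be a cut with $\phi(R_A)\in L$. If $p(R_i)\subseteq U$ or $p(R'_i)\subseteq L$, then $\phi(R'_i,R_{A\setminus\{i\}})\in L$. The same holds with $L$ and $U$ exchanged.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $Y$ be the range of a strategy-proof rule for a nonempty subset of $A$, and let $z\in X\setminus Y$ lie between two elements of $Y$. Lemmas~\ref{clone} and~\ref{hole} give $\pair xy\in C(Y)$ with $x<z<y$. Take $\lambda\in\Rsp$ ranking $zxy$ and $\rho\in\Rsp$ ranking $zyx$. The unique best element of $Y$ is $x$ for $\lambda$ and $y$ for $\rho$. For both preferences, every alternative at least as good as $z$ lies strictly between $x$ and $y$. We use this construction twice.

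First, the range $Y$ of $\phi$ is an interval of $\Omega$. Otherwise, apply the construction to some $z\in\Omega\setminus Y$. If $z$ is in the range of $\lo f$, let all of $A$ report $\lambda$. Lemma~\ref{clone} gives $\phi=x<\lo f$ at that profile, which is impossible. If $z$ is in the range of $\hi f$, the common report $\rho$ gives $\hi f<y=\phi$, which is also impossible.

Second, let $\psi$ be a strategy-proof rule for two or more agents of $A$, and fix the report $R_k$ of one of them. We claim that the range $Y$ of $\psi(R_k,\cdot)$ is an interval of the range of $\psi$. Otherwise, apply the construction to some $z\notin Y$ in the range of $\psi(R'_k,\cdot)$, for some $R'_k$. By symmetry assume $y\,R_k\,x$, and let all other agents report $\lambda$. By Lemma~\ref{clone}, the report $R_k$ yields $x$, while $R'_k$ yields some $w$ with $x<w<y$. Since $w\,P_k\,x$, agent $k$ can manipulate. This proves the claim.

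Now start from $\phi$ and fix the reports of the agents other than $i$, one at a time. Each range is an interval of the previous one, and (a) follows.

(b) Suppose that $u=\phi(R_A)\in L$ and $v=\phi(R'_i,R_{A\setminus\{i\}})\in U$. If $p(R_i)\subseteq U$, take $b\in p(R_i)$ and let $w=\min\{b,v\}$. Then $u<w\le b$ and $b\,P_i\,u$, so $w\,P_i\,u$. By (a), $w$ is an option for $i$, which contradicts strategy-proofness. If $p(R'_i)\subseteq L$, the mirror argument gives a manipulation at $R'_i$. The last sentence of (b) follows by symmetry.
\end{proof}

\begin{lemma}\label{contig}
For every $R_A$, we have $\omega(R_A)\in\Omega^*$.
\end{lemma}

\begin{proof}
Suppose that $\omega(R_A)=\{x,y\}$ and $x<z<y$ with $z\in\Omega$. In particular $D\neq\emptyset$. We first show that we can make every agent of $A$ strictly prefer $z$ to both $x$ and $y$ without changing $\omega$. An agent who is indifferent between $x$ and $y$ already does so.

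Suppose that $x\,P_i\,y$. Replace $R_i$ by some $R'_i$ ranking $zxy$, and let $x'\le y'$ be the new values of $\lo f$ and $\hi f$. Strategy-proofness of $\lo f$ gives $x'\,R'_i\,x$, so $x\le x'<y$. In particular $y'\ge x$. Strategy-proofness of $\hi f$ gives $y\,R_i\,y'$, which excludes $x\le y'<y$. It also gives $y'\,R'_i\,y$, which excludes $y'>y$. Thus $y'=y$. If $x'>x$, let all of $D$ report one preference ranking $xyx'$. By Lemma~\ref{clone}, the outcome of $f$ is $x$ when $i$ reports $R_i$, and $y$ when she reports $R'_i$. This is a manipulation at $R'_i$. Hence $x'=x$. An agent with $y\,P_i\,x$ is treated symmetrically, using the ranking $zyx$.

After these replacements, every $p(R_i)$ lies strictly between $x$ and $y$. Move from this subprofile to an arbitrary one, one agent at a time. By Lemma~\ref{cross}(b), $\lo f$ stays at or below $x$, and $\hi f$ stays at or above $y$. So $z$ is in the range of neither map, which contradicts $z\in\Omega$.
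\end{proof}

\begin{proposition}\label{first}
There is a generalized mixed median function $m$ on $\Omega=\Omega_f$ such that $f(R)\in m(R_A)$ for all $R$. If $f$ is type-anonymous, then $\gamma_S$ can be taken to depend only on $|S|$.
\end{proposition}

\begin{proof}
\emph{The fixed locations.} For $\theta\in\Omega^*$ other than $\max\Omega$, consider the cut with $L_\theta=\{w\in\Omega:w\le\lo\theta\}$ and $U_\theta=\Omega\setminus L_\theta$. Call $R_A$ a \emph{$(\theta,S)$-profile} if $p(R_i)\subseteq L_\theta$ for $i\in S$ and $p(R_i)\subseteq U_\theta$ for $i\in A\setminus S$. Such profiles exist by (R1).

By Lemma~\ref{contig}, the inequality $\omega(R_A)\le^*\theta$ makes sense. It means $\hi f(R_A)\in L_\theta$ if $\theta$ is a single alternative, and $\lo f(R_A)\in L_\theta$ if $\theta$ is a pair. By Lemma~\ref{cross}(b), it holds either at all $(\theta,S)$-profiles or at none. Let $\Theta_S$ consist of those $\theta$ for which it holds, together with $\max\Omega$ if that exists. The same lemma gives $\Theta_S\subseteq\Theta_T$ for $S\subseteq T$.

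The set $\Theta_S$ is closed upwards. Indeed, let $\theta\in\Theta_S$ and $\theta<^*\theta'\neq\max\Omega$. Put the peaks of $S$ at $\lo\theta$ and the other peaks in $U_{\theta'}$. This is both a $(\theta,S)$-profile and a $(\theta',S)$-profile, so $\theta'\in\Theta_S$.

If $\Theta_S$ is neither empty nor all of $\Omega^*$, it has a least element. By upward closure we can choose $u\in\Omega\setminus\Theta_S$ and $v\in\Omega\cap\Theta_S$, and then $u<v$. Let $R_A$ have the peaks of $S$ at $u$ and the other peaks at $v$. It is a $(\theta,S)$-profile whenever $u\le^*\theta<^*v$. For these $\theta$, we thus have $\theta\in\Theta_S$ if and only if $\omega(R_A)\le^*\theta$. It follows that $\omega(R_A)>^*u$, and that the smaller of $\omega(R_A)$ and $v$ is the least element of $\Theta_S$.

Let $\gamma_S$ be the least element of $\Theta_S$ when there is one. Otherwise let $\gamma_S=+\infty$ if $\Theta_S=\emptyset$, and $\gamma_S=-\infty$ if $\Theta_S=\Omega^*$. Then $\theta\in\Theta_S$ if and only if $\gamma_S\le^*\theta$, and $\gamma_T\le^*\gamma_S$ for $S\subseteq T$.

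The value $+\infty$ can occur only if $\Omega$ has no maximum. In that case, take any $R_A$ and some $\theta\in\Omega$ above $\omega(R_A)$ and all $p(R_i)$. Then $\theta\in\Theta_A$, so $\gamma_A\ne+\infty$. The value $-\infty$ can occur only if $\Omega$ has no minimum. In that case, any $\theta\in\Omega$ strictly below $\lo f(R_A)$ and all elements of the sets $p(R_i)$ lies outside $\Theta_\emptyset$, so $\gamma_\emptyset\ne-\infty$. If $f$ is type-anonymous, then $\omega$ is invariant under permutations of $A$, and $\gamma_S$ depends only on $|S|$.

Now let $m$ be given by \eqref{minmax}. Fix any $R_A$, and write $\mu=m(R_A)$, $x=\lo\mu$ and $y=\hi\mu$. It remains to show that $x\le\lo f(R_A)$ and $\hi f(R_A)\le y$.

\emph{The upper bound.} We may assume $y\neq\max\Omega$. Let $S$ attain the minimum in \eqref{minmax}. Then $y\in\Theta_S$, and $p(R_i)\subseteq L_y$ for all $i\in S$. Giving the agents of $A\setminus S$ peaks in $U_y$ produces a $(y,S)$-profile, at which $\hi f\le y$. By Lemma~\ref{cross}(b), this inequality persists as we restore their preferences one at a time.

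\emph{The lower bound.} Suppose that $\lo f(R_A)<x$, and let $S=\{i\in A:p(R_i)<^*x\}$. Let $w$ be the largest of $\lo f(R_A)$ and the numbers $\min p(R_i)$, $i\in S$. Then $w<x$. Obtain $R'_A$ by giving the members of $S$ peak $w$. Lemma~\ref{cross}(b) gives $\lo f(R'_A)\le w$. Let $\theta$ be the contiguous pair with left element $w$ if there is one, and let $\theta=w$ otherwise. Then $\omega(R'_A)\le^*\theta<^*x$, and $R'_A$ is a $(\theta,S)$-profile. Hence $\gamma_S<^*x$. The term of $S$ in \eqref{minmax} at $R_A$ is therefore strictly below $x\le^*\mu$, a contradiction.
\end{proof}

\subsection{Second step}

For $c=\pair xy\in C(\Omega)$, define a binary rule on the whole domain by
\begin{equation}\label{gc}
g_c(R)=\begin{cases}x&\text{if }f(R)\le x,\\ y&\text{if }f(R)\ge y.\end{cases}
\end{equation}

\begin{proposition}\label{second}
Each $g_c$ is monotone. It is type-anonymous if $f$ is.
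\end{proposition}

\begin{proof}
Let $f(R)\le x$, and suppose that $y\,P_i\,x$ or $x\,P'_i\,y$. If $i\in A$, then $p(R_i)\subseteq U_c$ or $p(R'_i)\subseteq L_c$. Lemma~\ref{cross}(b), applied to $f(\cdot,R_D)$, gives $f(R'_i,R_{-i})\le x$.

Now let $i\in D$, and suppose that $f(R'_i,R_{-i})\ge y$. Both outcomes belong to $\omega(R_A)$, so they are $x$ and $y$ by Lemma~\ref{contig}. Then $i$ can manipulate at $R_i$ or at $R'_i$, a contradiction. The statement on type-anonymity is immediate from \eqref{gc}.
\end{proof}

\subsection{The characterization}

\begin{theorem}\label{t2}
Let the domain be rich. For a rule $f$, the following are equivalent:
\begin{itemize}
\item[(i)] $f$ is strategy-proof.
\item[(ii)] $f$ is group strategy-proof.
\item[(iii)] $f$ has the form \eqref{two} for an admissible set $\Omega$, a generalized mixed median function $m$, and monotone rules $g_c:\R\to c$, $c\in C(\Omega)$.
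\end{itemize}
In (iii) one can take $\Omega=\Omega_f$.
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Propositions~\ref{first} and~\ref{second} show that (i) implies (iii) with $\Omega=\Omega_f$.

Assume (iii). Suppose that a nonempty coalition $S$ changes the profile from $R$ to $R'$ and the outcome from $u$ to $v$, where $v\,P_i\,u$ for all $i\in S$. Write $\mu=m(R_A)$ and $\mu'=m(R'_A)$, so that $u\in\mu$ and $v\in\mu'$.

Suppose that $u<v$. For each $i\in S\cap A$, the set $p(R_i)$ lies strictly to the right of $u$, so $p(R_i)>^*\mu$. A coalition attaining the minimum in \eqref{minmax} at $R_A$ is thus disjoint from $S$. Hence $\mu'\le^*\mu$.

Suppose that $v<u$. Then $p(R_i)<^*\mu$ for each $i\in S\cap A$. Every maximum in \eqref{minmax} at $R_A$ is at least $\mu$, so it is attained by a fixed location or by an agent outside $S$. Hence $\mu'\ge^*\mu$.

Since $\theta<^*\theta'$ implies $\hi\theta\le\lo{\theta'}$, both cases force $\mu=\mu'=\{u,v\}$. Thus $g_\mu(R)=u$ and $g_\mu(R')=v$. If $u<v$, monotonicity shows that the value $u$ persists as the members of $S$ move from $R$ to $R'$, one at a time. If $v<u$, it shows that the value $v$ persists as they move from $R'$ to $R$. Either way we have a contradiction, and (ii) holds.
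\end{proof}

\section{The link between the characterizations}\label{s5}

We now show that, under type-anonymity, the two steps of Theorem~\ref{t2} become those of Theorem~\ref{t1}. The domain is still rich.

\emph{\underline{First step}}

Let $\gamma_S=\gamma_{|S|}$ for all $S$. Fix $R_A$ and $\theta\in\Omega^*$, and let $k$ be the number of agents of $A$ with $p(R_i)\le^*\theta$. For the function \eqref{minmax},
\begin{equation}\label{count}
m(R_A)\le^*\theta\quad\Longleftrightarrow\quad\gamma_k\le^*\theta .
\end{equation}
The right side says that at least $a+1-k$ fixed locations are at or below $\theta$. This holds exactly when the median in Definition~\ref{median} is at or below $\theta$. So the two functions coincide, as in \citet{moulin80}.

\emph{\underline{Second step}}

The next proposition puts the description of anonymous binary rules in \citet{basile} into quota form for two groups of agents.

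\begin{proposition}\label{binary}
A rule $g:\R\to\pair xy$ is monotone and type-anonymous if and only if it is a double-quota method with ties.
\end{proposition}

\begin{proof}
A monotone rule does not react when an agent switches between two preferences with the same strict ranking of $x$ and $y$; to see this, apply the definition in both directions. If the rule is also type-anonymous, it is therefore a function of $(k,\ell,\tau)$. A double-quota method with ties is such a function by definition. By (R1), every triple with $0\le k\le a-|\tau^A|$ and $0\le\ell\le d-|\tau^D|$ occurs.

A function of $(k,\ell,\tau)$ is type-anonymous. It is monotone exactly when the outcome $x$ is preserved by three moves of a single agent: from preferring $y$ to preferring $x$, from preferring $y$ to indifference, and from indifference to preferring $x$.

For agents of $D$, the first move says that $x$ is chosen exactly when $\ell\ge q(k,\tau)$, for a unique $q(k,\tau)\in\{0,\dots,d-|\tau^D|+1\}$. Given this, the first move for agents of $A$ is equivalent to (Q1), and their other two moves are equivalent to (Q2).

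For the other two moves of an agent of $D$, let $\tau'$ add her preference to $\tau^D$. Put $r=d-|\tau^D|$, $q=q(k,\tau)$ and $q'=q(k,\tau')$. These moves require
\[
\ell\ge q\ \Rightarrow\ \ell\ge q',\qquad \ell\ge q'\ \Rightarrow\ \ell+1\ge q\qquad(0\le\ell\le r-1).
\]
Since $q'\le r$ and $q\le r+1$, they are equivalent to $q'\le q$ and $q\le q'+1$. This is (Q3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Statements (i) and (ii) are equivalent by Theorem~\ref{t2}. Under (i), Propositions~\ref{first} and~\ref{second} give the form \eqref{two} with $\Omega=\Omega_f$, with $\gamma_S=\gamma_{|S|}$, and with monotone and type-anonymous rules $g_c$. The first step above and Proposition~\ref{binary} then give (iii). Conversely, a rule as in (iii) is type-anonymous. By the same two facts it satisfies Theorem~\ref{t2}(iii), so it is strategy-proof.
\end{proof}

Call a representation in Theorem~\ref{t1}(iii) \emph{normal} if three conditions hold. First, $\Omega=\Omega_f$. Second, $-\infty$ is used only if $\Omega$ has no minimum, and $+\infty$ only if it has no maximum. Third, $1\le q_c(k,\emptyset)\le d$ whenever $\gamma_k$ is a pair $c$.

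\begin{proposition}
On a rich domain, every strategy-proof and type-anonymous rule has a normal representation. All its normal representations have the same fixed locations.
\end{proposition}

\begin{proof}
The representation constructed above meets the first two conditions. Suppose that $\gamma_k=c=\pair xy$ and $|S|=k$. Then $c\in\Theta_S$ and $x\notin\Theta_S$, so $\omega=c$ at every $(c,S)$-profile. By monotonicity, $g_c$ there selects $x$ if all of $D$ prefer $x$, and $y$ if all of $D$ prefer $y$. This is the third condition.

Now take any normal representation, and any $R_A$ in which every agent has a peak in $\Omega$. Suppose that $m(R_A)$ is a pair $c$ with $k$ peaks to its left. Applying \eqref{count} to $c$ and to $\lo c$ gives $\gamma_k=c$, so both alternatives of $c$ occur as $R_D$ varies. Hence $m(R_A)=\omega(R_A)$ at all such subprofiles. For each $k$ and each $\theta\ne\max\Omega$, one of them has exactly $k$ peaks at or below $\theta$. By \eqref{count}, $f$ therefore determines whether $\gamma_k\le^*\theta$. Together with the second condition, this determines $\gamma_k$.
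\end{proof}

\section{The limits of the characterization}\label{s6}

We finally allow larger sets of best or worst alternatives, as in \citet{berga} and \citet{bossert}. A preference is \emph{single-plateaued} if its set of best alternatives, the \emph{plateau}, is nonempty, and the condition in \eqref{sp} holds for every triple not contained in the plateau. It is \emph{single-basined} if its reverse is single-plateaued; its worst alternatives then form the \emph{basin}. A preference is \emph{continuous} if its strict upper and lower contour sets are open in $X$. Definitions~\ref{median} and~\ref{quota} apply to such domains as written.

\begin{theorem}\label{t3}
Let $a,d\ge1$. Let $\Rsp$ consist of single-plateaued preferences and $\Rsd$ of single-basined preferences, and assume (R1). Consider the following statements:
\begin{itemize}
\item[(i)] Every strategy-proof and type-anonymous rule has the form in Theorem~\ref{t1}(iii).
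\item[(ii)] No plateau or basin contains three alternatives, and (R2) holds.
\end{itemize}
Then (i) implies (ii). If $X$ is closed and the preferences in $\Rsp$ are continuous, in particular if $X$ is finite, then (i) and (ii) are equivalent.
\end{theorem}

\begin{proof}
A rule of the form in Theorem~\ref{t1}(iii) whose range contains $x<y<z$ has two properties:
\begin{itemize}
\item[(P1)] No set $\omega(R_A)$ contains both $x$ and $z$.
\item[(P2)] If all agents of $A$ have peak $y$, the outcome is $y$.
\end{itemize}
The first holds because $\omega(R_A)\subseteq m(R_A)\in\Omega^*$. For the second, note that the median always lies between $\gamma_a$ and $\gamma_0$. Since $x$ and $z$ are outcomes, $\gamma_a<^*y<^*\gamma_0$. With $a$ entries equal to $y$, the median is then $y$.

Suppose that (ii) fails at a triple $x<y<z$. In each of four cases we give a type-anonymous and strategy-proof rule that violates (P1) or (P2). By (R1), each rule has range $\{x,y,z\}$. The words ``best'' and ``worst'' refer to this triple, and an agent is \emph{flat} if she is indifferent on it. When a group \emph{votes} between two alternatives, the right one is chosen if all members strictly prefer it, and the left one is chosen otherwise. No member can manipulate such a vote.

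\emph{Case 1: a plateau contains $x,y,z$.} If all agents of $A$ are flat, let $D$ vote between $x$ and $z$. Otherwise choose $\min b_i$, where $i$ runs over the non-flat agents of $A$ and $b_i$ is the leftmost best alternative of $i$. Flat agents cannot gain. A non-flat agent $i$ who does not obtain $b_i$ faces an outcome to the left of $b_i$. She can only move it further left, which hurts her. So the rule is strategy-proof, and it violates (P1).

\emph{Case 2: a basin contains $x,y,z$.} Choose $y$ if all agents of $D$ are flat. Otherwise choose $x$ if some agent of $D$ strictly prefers $x$ to $z$, and $z$ if none does. An agent $j\in D$ with $x\,P_j\,z$ obtains her best alternative. For a non-flat $j\in D$ with $z\,R_j\,x$, alternative $z$ is best, and she obtains it unless another agent forces $x$. So the rule is strategy-proof, and it violates (P1).

In the remaining cases we may assume that no plateau or basin contains three alternatives. Up to a mirror image, (R2) can fail in two ways.

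\emph{Case 3: no preference in $\Rsp$ ranks $yxz$.} Choose $x$ if $x\,R_i\,y$ for some $i\in A$. Otherwise let $D$ vote between $y$ and $z$. An agent $i\in A$ with $x\,R_i\,y$ obtains a best alternative. If $y\,P_i\,x$, then $z\,R_i\,x$, so $x$ is worst for her, and the only change she can cause is to $x$. The rule is strategy-proof and violates (P2).

\emph{Case 4: no preference in $\Rsd$ ranks $zxy$.} Choose $x$ if $x\,R_j\,z$ for some $j\in D$. Otherwise let $A$ vote between $y$ and $z$. An agent $j\in D$ with $x\,R_j\,z$ obtains a best alternative. If $z\,P_j\,x$, then $y\,R_j\,x$, so $x$ is worst for her, and the only change she can cause is to $x$. The rule is strategy-proof, and it violates (P1) when all peaks are at $z$.

Thus (i) implies (ii). Conversely, assume (ii), with $X$ closed and the preferences in $\Rsp$ continuous. All preferences are then single-peaked or single-dipped, so by Theorem~\ref{t1} it suffices to verify (R3). Given $L$, $y$ and $z$ as in (R3), let $s=\sup L\in X$. If $s<y$, take $R_i\in\Rsp$ ranking $ysz$. If $s=y$, take $R_i\in\Rsp$ with peak $y$. In both cases $y$ is strictly preferred to all of $L$, and $s\,P_i\,z$. By continuity, $x\,P_i\,z$ for some $x\in L$. The mirror condition is proved in the same way.
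\end{proof}

Without continuity, (R3) cannot be dropped from Theorem~\ref{t1}.

\begin{example}
Let $X=[-1,0]\cup\{1\}$ and $a,d\ge1$. Take the strict domain, but require every preference in $\Rsp$ with peak $0$ to put $1$ in second place. Conditions (R1) and (R2) still hold, because for $x<0$ some preference with peak $x/2$ has $0\,P_i\,x\,P_i\,1$. Choose the smallest peak if it is negative, and otherwise let $D$ vote between $0$ and $1$. An agent with a negative peak either obtains it or can only move the outcome further away. An agent with peak $0$ or $1$ can only change the outcome to a smaller, negative, alternative, which is worse for her. The rule is thus strategy-proof and type-anonymous. It violates (P2) at the triple $-1<0<1$.
\end{example}

\section{Concluding Remarks}\label{s7}

On every rich domain, the two-step procedure of \citet{agv} and \citet{gallo} survives indifferences, provided that pairs may enter the median and quotas may respond to the indifferent agents. This settles the question in \citet{gallo} for single-peaked and single-dipped weak orders, and it covers the continuous and Euclidean models as well. Single-dipped agents can matter only at contiguous pairs of the range. In particular, a strategy-proof rule on a rich domain whose range is a real interval ignores them.

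Two limitations remain. Our group strategy-proofness, like that of \citet{gallo}, excludes only deviations that strictly benefit every member of a coalition. Also, Theorem~\ref{t3} shows that further strategy-proof rules appear when a plateau or basin contains three alternatives, but it does not describe them all. Their characterization is left open.

\begin{thebibliography}{99}

\bibitem[Alcalde-Unzu et al.(2024)]{agv}
Alcalde-Unzu, J., O. Gallo, and M. Vorsatz (2024): ``Strategy-proofness with single-peaked and single-dipped preferences,'' \emph{Games and Economic Behavior}; arXiv:2303.05781.

\bibitem[Alcalde-Unzu and Vorsatz(2018)]{av}
Alcalde-Unzu, J. and M. Vorsatz (2018): ``Strategy-proof location of public facilities,'' \emph{Games and Economic Behavior}, 112, 21--48.

\bibitem[Barber\`a et al.(2012a)]{bbma}
Barber\`a, S., D. Berga, and B. Moreno (2012a): ``Domains, ranges and strategy-proofness: the case of single-dipped preferences,'' \emph{Social Choice and Welfare}, 39, 335--352.

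\bibitem[Barber\`a et al.(2012b)]{bbmb}
Barber\`a, S., D. Berga, and B. Moreno (2012b): ``Group strategy-proof social choice functions with binary ranges and arbitrary domains: characterization results,'' \emph{International Journal of Game Theory}, 41, 791--808.

\bibitem[Barber\`a and Jackson(1994)]{bj}
Barber\`a, S. and M. Jackson (1994): ``A characterization of strategy-proof social choice functions for economies with pure public goods,'' \emph{Social Choice and Welfare}, 11, 241--252.

\bibitem[Barber\`a and Peleg(1990)]{bp}
Barber\`a, S. and B. Peleg (1990): ``Strategy-proof voting schemes with continuous preferences,'' \emph{Social Choice and Welfare}, 7, 31--38.

\bibitem[Basile et al.(2024)]{basile}
Basile, A., K. P. S. Bhaskara Rao, and S. Rao (2024): ``The character of non-manipulable collective choices between two alternatives,'' arXiv:2208.01594.

\bibitem[Berga(1998)]{berga}
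Berga, D. (1998): ``Strategy-proofness and single-plateaued preferences,'' \emph{Mathematical Social Sciences}, 35, 105--120.

\bibitem[Bossert and Peters(2014)]{bossert}
Bossert, W. and H. Peters (2014): ``Single-basined choice,'' \emph{Journal of Mathematical Economics}, 52, 162--168.

\bibitem[Feigenbaum and Sethuraman(2015)]{fs}
Feigenbaum, I. and J. Sethuraman (2015): ``Strategyproof mechanisms for one-dimensional hybrid and obnoxious facility location models,'' arXiv:1412.3414.

\bibitem[Gallo(2024)]{gallo}
Gallo, O. (2024): ``Anonymity and strategy-proofness on a domain of single-peaked and single-dipped preferences,'' arXiv:2410.03387.

\bibitem[Gibbard(1973)]{gibbard}
Gibbard, A. (1973): ``Manipulation of voting schemes: a general result,'' \emph{Econometrica}, 41, 587--601.

\bibitem[Lahiri and Pramanik(2020)]{lahiri}
Lahiri, A. and A. Pramanik (2020): ``On strategy-proof social choice between two alternatives,'' \emph{Social Choice and Welfare}, 54, 581--607.

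\bibitem[Manjunath(2014)]{manjunath}
Manjunath, V. (2014): ``Efficient and strategy-proof social choice when preferences are single-dipped,'' \emph{International Journal of Game Theory}, 43, 579--597.

\bibitem[Mass\'o and Moreno de Barreda(2011)]{masso}
Mass\'o, J. and I. Moreno de Barreda (2011): ``On strategy-proofness and symmetric single-peakedness,'' \emph{Games and Economic Behavior}, 72, 467--484.

\bibitem[Moulin(1980)]{moulin80}
Moulin, H. (1980): ``On strategy-proofness and single peakedness,'' \emph{Public Choice}, 35, 437--455.

\bibitem[Moulin(1983)]{moulin83}
Moulin, H. (1983): \emph{The Strategy of Social Choice}, North-Holland.

\bibitem[Satterthwaite(1975)]{satterthwaite}
Satterthwaite, M. (1975): ``Strategy-proofness and Arrow's conditions: existence and correspondence theorems for voting procedures and social welfare functions,'' \emph{Journal of Economic Theory}, 10, 187--217.

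\end{thebibliography}

\end{document}
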